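\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\widehat{\mathrm{LB}}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Stochastic Network Speed Scaling on Long Routes\\ and the Spacings of Random Matrices}
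\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic network speed scaling, jobs arrive according to Poisson processes, bring independent exponential work to each server on their route, and the objective is flow time plus energy. Khanna showed that tuning each server in isolation is $1.618\ldots$-competitive for $P(s)=s^2$. We ask what the servers on a long route gain by coordinating. For a tandem of identical servers with $P(s)=s^\alpha$, in the limit of infinite length, we determine the gap between the optimal cost per server and Khanna's lower bound at both extremes of the arrival rate $\lambda$. For $\alpha=2$, it is asymptotic to $\pi^2\lambda^3/3$ as $\lambda\to0$ and to $(3\pi\lambda/2)^{2/3}$ as $\lambda\to\infty$. Every policy that attains these gaps has random matrix statistics: the distances between its jobs at low loads, and its queue lengths at high loads, converge after scaling to the eigenvalue spacings of the Gaussian unitary ensemble. One explicit speed rule attains both gaps. For $\alpha=2$ and arbitrary loads, it also has competitive ratio $\pi/4+1/\pi+\varepsilon\approx1.104$ on any network in which each server is replaced by a sufficiently long tandem of its copies.
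\end{abstract}

\section{Introduction}

A server that runs at speed $s$ draws power $P(s)$, typically $P(s)=s^\alpha$ with $\alpha>1$. Since $P$ is convex, the cheapest way to sustain a given throughput is to run at a constant speed. Random arrivals and random amounts of work make this difficult: a server must either keep a long queue or vary its speed. The usual objective, flow time plus energy, charges for both.

In \emph{network speed scaling}, introduced by Vaze and Nair~\cite{VN19,VN20}, each job passes through a sequence of servers. For Poisson arrivals and exponential work, Khanna~\cite{Kha26} recently obtained a competitive ratio that holds on every network. His analysis has two parts. Every policy pays at least $F(\rho)$ at a server with load $\rho$, and an algorithm with fixed speeds pays $G(\rho)$. For $P(s)=s^2$, we have $G(\rho)=\rho^2+2\rho$, while $F(\rho)$ equals $2\rho$ for $\rho\le1$ and $1+\rho^2$ for $\rho\ge1$. The ratio $G/F$ is at most the golden ratio $\varphi$.

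Neither function involves any interaction between servers. The bound $F$ describes an ideal flow, in which jobs never meet at low loads and queues never run empty at high loads. The cost $G$ describes independent queues. An optimal policy need not resemble either, since a server can speed up to supply its successor, or hold a job back to keep it away from the job ahead. This leads to the following question.
\begin{center}
\emph{How should the servers along a long route coordinate their speeds, and what do they gain?}
\end{center}
For identical servers, we answer it exactly at low and at high loads. For $P(s)=s^2$, we also determine the optimal cost within a factor $1.104$ at every load.

\subsection{Our Results}

A \emph{tandem} is a single route through $L$ identical servers, with arrival rate $\lambda$. In all our asymptotic statements, $L$ tends to infinity first, with the other parameters fixed. Costs are expected long-run averages. The optimal policy may know all future arrival times, but it does not know the work of a visit before processing it.

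\begin{theorem}[Informal version of Theorems~\ref{thm:gap} and~\ref{thm:gue}]\label{thm:inf1}
For $P(s)=s^2$, the optimal cost per server of a long tandem is
\[
2\lambda+(1+o(1))\frac{\pi^2}{3}\lambda^3\quad\text{as }\lambda\to0,
\qquad
\lambda^2+(1+o(1))\Big(\frac{3\pi\lambda}{2}\Big)^{2/3}\quad\text{as }\lambda\to\infty.
\]
Under every policy that attains the first expansion, the rescaled distances between consecutive jobs converge to the bulk eigenvalue spacings of the Gaussian unitary ensemble (GUE). Under every policy that attains the second, so do the rescaled lengths of consecutive queues. Analogous statements, with explicit constants, hold for every $\alpha>1$.
\end{theorem}

Both expansions are attained by one algorithm, whose speeds are products of sines. It also has a guarantee at intermediate loads and beyond a single route. The \emph{$L$-stretch} of a network is obtained by replacing each server with $L$ copies in series.

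\begin{theorem}[Informal version of Theorem~\ref{thm:ratio}]\label{thm:inf2}
Fix any network, allowed routes and arrival rates, with $P_v(s)=\gamma_vs^\alpha$ and $1<\alpha\le2$. For every $\varepsilon>0$ and all sufficiently large $L$, there is an online algorithm for the $L$-stretch with competitive ratio $(\pi/4+1/\pi)^{\alpha-1}+\varepsilon$. Its parameters are given by a convex program.
\end{theorem}

Coordination is necessary for Theorem~\ref{thm:inf1}.

\begin{proposition}[Informal version of Proposition~\ref{prop:local}]
For $P(s)=s^2$, no rule in which every nonempty server runs at a positive speed determined by its own queue length attains either expansion. Table~\ref{tab:gap} shows the losses.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
& $\lambda\to0$ & $\lambda\to\infty$\\
\midrule
Fixed speeds~\cite{Kha26} & $\lambda^2$ & $2\lambda$\\
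Speeds based on the server's own queue & at least $0.82\,\lambda^2$ & at least $3.71\,\lambda^{2/3}$\\
Optimal policy, and Algorithm~\ref{alg} & $(\pi^2/3)\lambda^3$ & $(3\pi\lambda/2)^{2/3}\approx2.81\,\lambda^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Leading term of the cost per server minus $F(\lambda)$, on a long tandem with $P(s)=s^2$.}
\label{tab:gap}
\end{table}

Two consequences are worth noting.
\begin{enumerate}
\item On long stretches with $\alpha=2$, the guarantee improves from $\varphi$ to $1.104$. A better analysis of the algorithm of~\cite{Kha26} cannot give this, since its ratio on a long tandem with $\lambda=2$ exceeds $1.106$.
\item The limiting law in Theorem~\ref{thm:inf1} does not depend on $\alpha$ or on the policy. It is forced by near-optimality, although the objective contains no term that makes jobs repel each other.
\end{enumerate}

\subsection{Related Work}

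\paragraph{Control of service rates.} George and Harrison~\cite{GH01} computed optimal state-dependent speeds for one queue. Berry and Gallager~\cite{BG02} showed, for a fading channel, that the excess power needed for a delay $b$ decays no faster than $b^{-2}$; the same scaling underlies our exponent $2/3$. For queues in series, Rosberg, Varaiya, and Walrand~\cite{RVW82} and Weber and Stidham~\cite{WS87} proved monotonicity properties of the optimal speeds, which do not determine the optimal cost. Recent work solves Brownian approximations of network control problems numerically~\cite{AGHS26}. The closest guarantees are those of~\cite{VN19,VN20,Kha26}, which use fixed speeds in the stochastic setting. We limit the number of jobs on a route with circulating cards, as in the CONWIP scheme~\cite{SWH90}.

\paragraph{Non-colliding particles.} The Markov chain that moves our cards is known. It consists of Poisson walkers on a ring conditioned never to collide, and Popkov, Sch\"utz, and Simon~\cite{PSS10} obtained it as the exclusion process conditioned on a very large current. Chains of this kind are optimal when the cost of control is a relative entropy~\cite{Tod09}. Our lower bound uses the square-root test function from the theory of Donsker and Varadhan~\cite{DV75}, and the representation of hard-core particles in one dimension as free fermions~\cite{Gir60,LSM61}. That a fermionic state is nearly determined by its one-particle density matrix, when this matrix is nearly a projection, is a familiar principle; see, e.g.,~\cite{GS94}. Our contribution is to obtain sharp bounds for polynomial power functions, against all policies of an open network, and to characterize the near-optimal policies.

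\paragraph{Queues and random matrices.} Departure times from an uncontrolled tandem are related to the largest GUE eigenvalue~\cite{Bar01,KOR02}. Bulk GUE spacings were observed between buses in Cuernavaca~\cite{KS00}, and were explained by a model that conditions the buses not to meet~\cite{BBDS06}. Carmona, Cerenzia, and Palmer~\cite{CCP20} obtained Dyson's Brownian motion as an equilibrium of a game whose costs include an inverse-square repulsion.

\subsection{Proof Overview}

A tandem can be viewed in two ways as a line of particles that cannot pass each other. In the first view, the particles are the servers and the gaps are the queues. In the second, the particles are the jobs and the gaps are the distances between them. The gaps are large at high loads in the first view, and at low loads in the second. These are the two regimes of $F$.

In both views, the law of the gaps is preserved by the dynamics. If the speeds are nearly constant, this is possible only when the law changes little as one particle moves by one step. We bound how little it can change by treating its square root as an antisymmetric tensor, in which each frequency has weight at most one (Lemma~\ref{lem:fermi}). This gives a lower bound on the energy in terms of the mean gap (Lemma~\ref{lem:energy}). The extremal tensor is a Vandermonde determinant, and its ratios at neighboring configurations are the speeds of our algorithm (Lemma~\ref{lem:ring}).

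\paragraph{Why random matrices appear.} A near-optimal policy must put almost all its weight on the lowest frequencies. This determines all its local correlations, which are then those of the sine kernel.

\section{Preliminaries}

\paragraph{Notation.} Throughout, $\alpha>1$ is fixed, and implicit constants may depend on it. For $b>0$ and $s\ge0$, let
\[
S(b)\defeq\frac{1+b}{\pi}\sin\frac{\pi}{1+b},\qquad
\phi(s)\defeq\frac{s^\alpha-1-\alpha(s-1)}{\alpha(\alpha-1)}\ge0 .
\]
The function $S$ is concave, $S(b)<\min\{1,b\}$, and $1-S(b)\sim\pi^2/(6b^2)$ as $b\to\infty$. For a counting process $U$, we write $U(s,t]\defeq U(t)-U(s)$. The principal submatrix of $K$ on a set $Y$ is $K_Y$.

\paragraph{Determinantal sets.} Identify $\Z_M$ with the integers in $(-M/2,M/2]$. For $1\le n<M$, let $\nu\defeq n/M$ and
\[
K(x,y)\defeq\frac1M\sum_pe^{2\pi\mathrm{i}p(x-y)/M},\qquad
\Lambda\defeq\sum_pe^{2\pi\mathrm{i}p/M}=\frac{\sin\pi\nu}{\sin(\pi/M)},
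\]
where $p$ runs from $-(n-1)/2$ to $(n-1)/2$ in steps of $1$. The matrix $K$ is a real orthogonal projection of rank $n$. The \emph{determinantal set} with kernel $K$ is the random $n$-element set $X$ with $\Pr[Y\subseteq X]=\det K_Y$ for all $Y$.

\begin{fact}[see~\cite{Lyo03,AGZ10}]\label{fact:det}
Let $X$ be determinantal, with any real orthogonal projection $K$ as its kernel. The number of its points in a set has variance at most its mean. For every function $w\ge0$,
\[
\E\prod_{y\in X}w(y)=\det\big(I+K\operatorname{diag}(w-1)K\big)\le\exp\sum_yK(y,y)(w(y)-1).
\]
Given $0\in X$, the set $X\setminus\{0\}$ is determinantal with projection kernel $K(x,y)-K(x,0)K(0,y)/K(0,0)$.
\end{fact}

The \emph{sine process} is the determinantal point process on $\mathbb R$ with kernel $\sin(\pi(x-y))/(\pi(x-y))$. It is simple and stationary, has intensity $1$, and is the local limit of the GUE eigenvalues in the bulk~\cite{AGZ10}. By $j$ \emph{consecutive GUE spacings} we mean the $j$ gaps that follow a typical point of this process.

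\begin{fact}\label{fact:sine}
If $n\to\infty$ and $\nu\to0$, then $\nu X$ converges in distribution to the sine process. For each $\ell>0$ there is $\eta>0$ such that, eventually, $\|K_W\|\le1-\eta$ for every interval $W$ of at most $\ell/\nu$ sites.
\end{fact}

Both statements follow from the locally uniform convergence of the rescaled kernels. For the second, the sine kernel on $[0,\ell]$ is a compact operator of norm less than $1$, since a nonzero function and its Fourier transform cannot both have compact support.

\paragraph{Antisymmetric tensors.} The tensors $e_X\defeq e_{x_1}\wedge\dots\wedge e_{x_n}$, for $X=\{x_1<\dots<x_n\}$, form an orthonormal basis of $\bigwedge^n\mathbb C^M$. Let $c(f)$ be the adjoint of the map $\Psi\mapsto f\wedge\Psi$.

\begin{fact}\label{fact:car}
The operators $c(f)$ anticommute. For orthonormal $f_1,\dots,f_j$, the operators $c(f_i)^*c(f_i)$ are commuting projections, and $\|c(f_1)\cdots c(f_j)\Psi\|^2=\langle\Psi,\prod_ic(f_i)^*c(f_i)\Psi\rangle$. For a unit vector $\Psi\in\bigwedge^n\mathbb C^M$, the matrix $\Gamma$ defined by $\langle f,\Gamma f\rangle=\|c(f)\Psi\|^2$ satisfies $0\preceq\Gamma\preceq I$ and $\tr\Gamma=n$.
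\end{fact}

\begin{fact}[Kingman's bound~\cite{Kin62}]\label{fact:kingman}
If $B$ is a centered random walk or compensated Poisson process with $\operatorname{Var}B(t)=ut$, then $\E\sup_{t\ge0}(|B(t)|-\varepsilon t)\le u/\varepsilon$.
\end{fact}

\section{Stochastic Speed Scaling on Long Routes}

\subsection{Model}

\begin{definition}[Stretched instances]
A \emph{base instance} is given as in~\cite{Kha26}. There are finitely many servers $v$, with $P_v(s)=\gamma_vs^\alpha$ and $\gamma_v>0$, and finitely many flows. Each flow is an independent Poisson stream of jobs with a finite set of allowed routes, and a route is a nonempty sequence of servers. In the \emph{$L$-stretch}, server $v$ is replaced by a \emph{chain} of $L$ copies, and each visit to $v$ by visits to these copies in order. All visits bring independent exponential amounts of work with mean $1$. The \emph{tandem} is the stretch of a single server with $\gamma=1$, visited once by a single flow of rate $\lambda$.
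\end{definition}

Let $\cX$ be the polytope of \emph{routings} $x$, which split the rate of each flow among its routes. Let $\rho_v(x)$ be the resulting rate of visits to $v$.

A policy chooses routes, schedules, and speeds. It may use the past, random bits, and all arrival times, but not the unprocessed work of a visit. Thus a server that devotes speed $s$ to its jobs completes visits with intensity $s$, and we may assume that it uses no other speed. An \emph{online} policy does not use future arrival times. If $N(t)$ is the number of jobs present, with $N(0)=0$, the cost of a policy $\Pi$ is
\[
J(\Pi)\defeq\limsup_{T\to\infty}\frac1T\int_0^T\E\big[N(t)+\text{total power at time }t\big]\,dt .
\]
We use expectations, as in~\cite{VN19}, whereas~\cite{Kha26} uses almost-sure averages. Let $\OPT_L$ be the infimum of $J$ over all policies for the $L$-stretch.

For $\rho>0$, the two functions of~\cite{Kha26} can be written as
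\begin{equation}\label{eq:FG}
F_v(\rho)=\min_{b>0}\Big\{b+\frac{\gamma_v\rho^\alpha}{\min\{1,b\}^{\alpha-1}}\Big\},\qquad
G_v(\rho)=\min_{b>0}\Big\{b+\frac{\gamma_v\rho^\alpha}{(b/(1+b))^{\alpha-1}}\Big\}.
\end{equation}
Here $b$ stands for the mean number of jobs at the server. For $\gamma=1$, the function $h(s)\defeq(1+s^\alpha)/s$ has the unique minimizer $s^*\defeq(\alpha-1)^{-1/\alpha}$. We have $F(\rho)=\rho h(s^*)$ for $\rho\le s^*$, and $F(\rho)=1+\rho^\alpha$ otherwise.

\subsection{A Lower Bound for Every Policy}

Consider particles indexed by $\Z$, where particle $i$ has $g_i$ empty sites ahead of it and jumps forward at rate $s_i$. The gaps between the particles $1,\dots,k$ form the vector $\bg\defeq(g_2,\dots,g_k)$. A jump of particle $i$ adds $\tau_i\defeq e_{i+1}-e_i$ to $\bg$, where $e_1$ and $e_{k+1}$ are read as $0$.

\begin{definition}
A \emph{balanced sequence} is a stationary random sequence $(g_i,s_i)_{i\in\Z}$, with $g_i\in\Z_{\ge0}$, $s_i\ge0$, and $\E s_i<\infty$, such that for every $k\ge2$ and every bounded $f:\Z^{k-1}\to\mathbb R$,
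\begin{equation}\label{eq:balance}
\sum_{i=1}^k\E\big[s_i\big(f(\bg+\tau_i)-f(\bg)\big)\big]=0 .
\end{equation}
We write $(g,s)$ for a generic term.
\end{definition}

Take policies $\Pi_L$ with $J(\Pi_L)=O(L)$, and let $\langle\cdot\rangle$ denote the expected time average over $[0,T]$. We let $T\to\infty$ and then $L\to\infty$, along any subsequences on which the quantities below converge. For fixed $L$, we have $\E N(T)=O(\sqrt T)$. Indeed, $N(T)$ is at most $N(t)$ plus the number of arrivals in $(t,T]$, and we can average this over $t\in[T-\sqrt T,T]$. Hence the rates at which the routes are completed form a routing, and all copies of $v$ have the corresponding load as their mean speed. Let $x\in\cX$ be the limit of these routings.

Fix a chain whose load $\rho=\rho_v(x)$ is positive. Let $s_l$ be the speed of its $l$-th server, and $N_l$ the number of jobs that have completed server $l-1$ but not server $l$. Put
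\[
b\defeq\lim\frac1L\Big\langle\sum_{l=2}^LN_l\Big\rangle,\qquad
\cE\defeq\lim\frac1L\Big\langle\sum_{l=1}^Ls_l^\alpha\Big\rangle .
\]
H\"older's inequality gives $\rho\le b^{1-1/\alpha}\cE^{1/\alpha}$, so $b>0$. The chain has two descriptions.
\begin{itemize}
\item In the \emph{server view}, particle $l$ is server $l$, with gap $N_l$ and speed $s_l$.
\item In the \emph{job view}, the particles are the jobs at servers $2,\dots,L$, ranked from the most advanced. The gap of a job is the difference between the server index of the job ranked just before it and its own. The first-ranked job at server $l$ has speed $s_l$, and the others there have speed $0$.
\end{itemize}
The job view depends only on the counts $N_l$, so it does not restrict the scheduling. A \emph{window} consists of $k$ consecutive particles, not including the very first. The \emph{window measure} is the time average of the sum, over all windows, of the point masses at their gaps and speeds, divided by the average number of particles.

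\begin{lemma}\label{lem:views}
Along a subsequence, the window measures of each view converge to the marginals of a balanced sequence. For every such limit,
\begin{align*}
&\E g\le b,&&\E s=\rho,&&\E s^\alpha\le\cE&&\text{in the server view},\\
&\E g\le1/b,&&\E s=\rho/b,&&\E s^\alpha\le\cE/b&&\text{in the job view}.
\end{align*}
\end{lemma}
\begin{proof}
The average number of particles is $L$ in the server view and $(b+o(1))L$ in the job view. The gaps sum to $\sum_lN_l$ in the first case and to at most $L$ in the second. So the window measures satisfy the stated inequalities up to $o(1)$. They are therefore tight, and the speeds are uniformly integrable.

The numbers of windows and of particles differ by at most $k$. Hence the limits are probability measures, consistent in $k$ and shift invariant, and they define a stationary sequence. The inequalities pass to the limit by Fatou's lemma, and the mean speed by uniform integrability.

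To prove~\eqref{eq:balance}, let $H(t)$ be the sum of $f(\bg)$ over all windows at time $t$. Then $|H|\le\|f\|_\infty(L+N)$, so $\E H(T)=o(T)$. A jump of a particle changes $H$ by $f(\bg+\tau_i)-f(\bg)$ for each window in which it is the $i$-th particle. The only other changes occur in the job view, where a completion at server $1$ or $L$ creates or destroys at most one window. Therefore, as $T\to\infty$,
\[
\Big|\Big\langle\sum_{\text{windows}}\ \sum_{i=1}^ks_i\big(f(\bg+\tau_i)-f(\bg)\big)\Big\rangle\Big|\le\|f\|_\infty\cdot O(1),
\]
uniformly in $L$. Now divide by the average number of particles and let $L\to\infty$.
\end{proof}

For a stationary sequence $(g_i)$ of nonnegative integers, let $\mu_k$ be the law of $\bg$, and define
\[
r_i\defeq\sqrt{\frac{\mu_k(\bg+\tau_i)}{\mu_k(\bg)}},\qquad
A_k\defeq\frac1k\sum_{i=1}^k\E r_i,\qquad A\defeq\liminf_{k\to\infty}A_k .
\]
Note that $\E r_i^2\le1$. We call $A$ the \emph{affinity}; it is close to $1$ when moving one particle hardly changes the law of the gaps.

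\begin{lemma}\label{lem:fermi}
Let $\E g\le d$, where $d>0$.\par
\noindent\emph{Part 1.} $A\le S(d)$.\par
\noindent\emph{Part 2.} If a family of such sequences has $d\to\infty$ and $A\ge S(d)-o(d^{-2})$, then for every $j$, the vector $(g_1,\dots,g_j)/d$ converges in distribution to $j$ consecutive GUE spacings.
\end{lemma}
\begin{proof}
We first move the particles to a ring. For a law $\mu$ on $n$-element subsets of $\Z_M$, let
\[
\cH(\mu)\defeq\sum_{X\to X'}\sqrt{\mu(X)\mu(X')},
\]
where $X\to X'$ means that one point of $X$ moves forward by one step to an empty site.

Take odd integers $k$ and $m$, and put $n=km$ and $M=\lceil n(1+d)\rceil$. Starting at $0$ and going backwards, place $m$ independent blocks of $k$ particles directly after one another, each with gap law $\mu_k$. A block has mean length at most $k+(k-1)d<k(1+d)$. So the blocks fit in the ring with probability $1-o(1)$ as $m\to\infty$, and we condition on this event. Moving one of the particles $2,\dots,k-1$ of a block does not affect the event. Since $\E r_i^2\le1$, the resulting law has $\cH/n\ge A_k-2/k-o(1)$.

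Finally, rotate the set uniformly at random. This does not decrease $\cH$, which is concave and rotation invariant. Taking $k$ and then $m$ large, we obtain a rotation invariant law $\mu$ for which, up to errors as small as we wish,
\begin{equation}\label{eq:ring}
\cH(\mu)/n\ge A,\qquad\nu=1/(1+d),\qquad\Lambda/n=S(d),
\end{equation}
and the $j$ spacings behind a uniformly chosen point have the law of $(g_1+1,\dots,g_j+1)$.

\emph{Part 1.} Let $\Psi\defeq\sum_X\sqrt{\mu(X)}\,e_X$, with $\Gamma$ as in Fact~\ref{fact:car}. Since $n$ is odd, moving a point around the end of the ring causes no change of sign. Hence $\Psi$ is rotation invariant, and
\[
\cH(\mu)=\sum_x\big\langle c(e_{x+1})\Psi,c(e_x)\Psi\big\rangle .
\]
So $\Gamma$ is circulant, with eigenvalues $u_p\in[0,1]$ for $p\in\Z_M$ that sum to $n$, and $\cH(\mu)=\sum_pu_p\cos(2\pi p/M)$. The eigenvalues of $K$ are $\chi_p\defeq\mathbf 1\{|p|<n/2\}$, which also sum to $n$. Therefore
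\begin{equation}\label{eq:deficit}
\Lambda-\cH(\mu)=\sum_p|\chi_p-u_p|\cdot\Big|\cos\frac{2\pi p}M-\cos\pi\nu\Big|\ge0 .
\end{equation}
Together with~\eqref{eq:ring}, this gives $A\le S(d)$.

\emph{Part 2.} We may now choose $n\to\infty$ so that~\eqref{eq:deficit} is $o(n\nu^2)$. Define $\delta\in[0,1]$ by
\[
\delta n=\tr\Gamma(I-K)=\tr(I-\Gamma)K,
\]
so that $\sum_p|\chi_p-u_p|=2\delta n$. At most $\delta n+2$ indices satisfy $\big||p|-n/2\big|<\delta n/4$. For all others, the second factor in~\eqref{eq:deficit} is $\Omega(\delta\nu^2)$. Thus $(\delta n-2)\delta\nu^2\le o(n\nu^2)$, and $\delta\to0$. Both $\Gamma(I-K)$ and $B\defeq(I-\Gamma)K$ are positive semidefinite and circulant, so their diagonal entries equal $\delta\nu$.

Fix $\ell$, an interval $W$ of at most $\ell/\nu$ sites, and $\eta$ as in Fact~\ref{fact:sine}. We show that $\mu$ is close to the determinantal law on $W$. Let $U\defeq(I-K)\mathbb C^W$, and let $Q_U$ and $Q_W$ be the projections onto $U$ and $\mathbb C^W$. The nonzero eigenvalues of $(I-K)Q_W(I-K)$ are those of $I-K_W$, so $Q_U\preceq\eta^{-1}(I-K)Q_W(I-K)$. Let $\Psi'$ be the projection of $\Psi$ onto $\bigwedge^nU^\perp$. The union bound for the commuting projections of Fact~\ref{fact:car}, over an orthonormal basis of $U$, gives
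\[
\|\Psi-\Psi'\|^2\le\tr\Gamma Q_U\le\delta\ell/\eta .
\]

For $Y\subseteq W$ with $|Y|=q$, let $c_Y\defeq\prod_{y\in Y}c(e_y)$ and $a_Y\defeq\prod_{y\in Y}c(Ke_y)$. Since $c(f)\Psi'=0$ for $f\in U$, we have $c_Y\Psi'=a_Y\Psi'$. The vectors $Ke_y$ have Gram matrix $K_Y$. If it is singular, then $a_Y=0$. Otherwise, Gram--Schmidt gives $a_Y=\sqrt{\det K_Y}\,c(f_1)\cdots c(f_q)$ with orthonormal $f_i$, and $\sum_i\langle f_i,(I-\Gamma)f_i\rangle=\tr(K_Y^{-1}B_Y)$. By the union bound and Hadamard's inequality,
\[
0\le\det K_Y-\|a_Y\Psi\|^2\le\tr\big(\operatorname{adj}(K_Y)B_Y\big)\le\tr\operatorname{adj}(K_Y)\cdot\tr B_Y\le q^2\nu^q\delta .
\]
Let $\mu'(X)\defeq|\langle e_X,\Psi'\rangle|^2$. Then $\mu'\{X\supseteq Y\}=\|c_Y\Psi'\|^2$. Since $\|a_Y\|^2\le\nu^q$, we get
\[
\big|\mu'\{X\supseteq Y\}-\det K_Y\big|\le\nu^q\big(q^2\delta+2\sqrt{\delta\ell/\eta}\big).
\]
By inclusion--exclusion, the $\ell_1$ distance between the distributions of $X\cap W$ under $\mu'$ and under the determinantal law is at most
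\[
\sum_{q\ge0}\frac{(2\ell)^q}{q!}\big(q^2\delta+2\sqrt{\delta\ell/\eta}\big)\longrightarrow0 .
\]
Also $\|\mu-\mu'\|_1\le2\|\Psi-\Psi'\|\to0$. By Fact~\ref{fact:sine}, $\nu X$ converges to the sine process under $\mu$.

It remains to pass to spacings. Take continuous, compactly supported $w\ge0$ on $\mathbb R$ with integral $1$, and $f\ge0$ on $(0,\infty)^j$. Sum, over the points $y$ of $\nu X$, the product of $w(y)$ and the value of $f$ at the $j$ spacings behind $y$. This nonnegative functional is continuous at almost every realization of the sine process. By rotation invariance, its mean under $\mu$ is $\E f(g_1/d,\dots,g_j/d)+o(1)$. By Fatou's lemma and the reflection symmetry of the sine process, the lower limit of this mean is at least the mean of $f$ at $j$ consecutive GUE spacings. These spacings have a probability law on $(0,\infty)^j$, so convergence in distribution follows.
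\end{proof}

\begin{lemma}[Lower bound on the energy]\label{lem:energy}
Consider a balanced sequence with $\E s=1$ and $\E g\le d$, where $d>0$.\par
\noindent\emph{Part 1.} $\E s^\alpha\ge S(d)^{1-\alpha}$.\par
\noindent\emph{Part 2.} As $d\to\infty$, $\E\phi(s)\ge(1-o(1))\pi^2/(6d^2)$, uniformly over such sequences.\par
\noindent\emph{Part 3.} If $d\to\infty$ and $\E\phi(s)\le(1+o(1))\pi^2/(6d^2)$, then $(g_1,\dots,g_j)/d$ converges in distribution to $j$ consecutive GUE spacings.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, apply~\eqref{eq:balance} to the bounded function $\log(\sqrt{\mu_k}+\varepsilon)$. This gives
\begin{equation}\label{eq:log}
\sum_{i=1}^k\E[s_i\log r_i^\varepsilon]=0,\qquad\text{where }\ r_i^\varepsilon\defeq\frac{\sqrt{\mu_k(\bg+\tau_i)}+\varepsilon}{\sqrt{\mu_k(\bg)}+\varepsilon}.
\end{equation}
As $\varepsilon\to0$, $r_i^\varepsilon$ tends to $r_i$ and is dominated by $\max\{1,r_i\}$.

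\emph{Part 1.} For $\theta,r>0$, the inequality $\log u\ge1-1/u$ gives $s\log(s/\theta)\ge s-\theta r+s\log r$. Apply it to $(s_i,r_i^\varepsilon)$, average over $i$, and use~\eqref{eq:log}. Letting $\varepsilon\to0$ and $k\to\infty$, we get $\E[s\log(s/\theta)]\ge1-\theta A$. With $\theta=1/S(d)$, Lemma~\ref{lem:fermi} yields $\E[s\log s]\ge-\log S(d)$. Jensen's inequality for the probability measure with density $s$ now gives
\[
\E s^\alpha\ge\exp\big((\alpha-1)\E[s\log s]\big)\ge S(d)^{1-\alpha}.
\]

\emph{Part 2.} We have $\sup_{s\ge0}(s\theta-\phi(s))=\big((1+(\alpha-1)\theta)_+^{\alpha/(\alpha-1)}-1\big)/\alpha$. This function minus $e^\theta-1$ is bounded above on $\mathbb R$, and is $O(|\theta|^3)$ near $0$. Hence, for all $s\ge0$ and $r>0$,
\[
\phi(s)\ge s\log r+1-r-O\big(\min\{1,|r-1|\}^3\big).
\]
Averaging as in Part~1 gives, for every $k$,
\begin{equation}\label{eq:cubic}
\E\phi(s)\ge1-A_k-O\Big(\max_i\E\min\{1,|r_i-1|\}^3\Big).
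\end{equation}

To control the last term, we smooth the gaps. Let $a\defeq\lceil d^{3/4}\rceil$, and let $w(u)$ be the probability law proportional to $\min\{u,a-u\}^3$ on $\{0,\dots,a\}$. Draw $\xi_i$ from $w$, independently of each other and of the sequence, and replace $g_i$ by $g_i'\defeq g_i+a+\xi_{i-1}-\xi_i$. The new gaps are nonnegative, with mean at most $d+a$. Conditioning on $\xi$ shows that $(g'_i,s_i)$ is balanced. From now on, $\mu_k$, $r_i$, and $A$ refer to this sequence.

The vector $\bg'$ is the sum of $\xi_i\tau_i$ and an independent vector. So $\mu_k(\cdot)$ and $\mu_k(\cdot+\tau_i)$ are the images of $w(\cdot)$ and $w(\cdot+1)$ under the same Markov kernel. The function $|y-z|^3/(y+z)^2$ is convex and homogeneous of degree one on $\mathbb R_{\ge0}^2$, and $\min\{1,|r-1|\}\le2|r^2-1|/(r^2+1)$. Therefore
\[
\E\min\{1,|r_i-1|\}^3
\le8\sum_y\frac{|\mu_k(y+\tau_i)-\mu_k(y)|^3}{(\mu_k(y+\tau_i)+\mu_k(y))^2}
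\le8\sum_u\frac{|w(u+1)-w(u)|^3}{(w(u+1)+w(u))^2}.
\]
Each of the at most $a$ nonzero terms of the last sum is $O(a^{-4})$. Thus~\eqref{eq:cubic} gives
\begin{equation}\label{eq:smooth}
\E\phi(s)\ge1-A-O(d^{-9/4}).
\end{equation}
By Lemma~\ref{lem:fermi}, $1-A\ge1-S(d+a)\sim\pi^2/(6d^2)$.

\emph{Part 3.} The hypothesis and~\eqref{eq:smooth} give $A\ge S(d+a)-o(d^{-2})$. Apply Part~2 of Lemma~\ref{lem:fermi} to $g'$, and note that $|g_i'-g_i|\le2a=o(d)$.
\end{proof}

Define $\widehat F_v(0)\defeq0$ and, for $\rho>0$,
\[
\widehat F_v(\rho)\defeq\min_{b>0}\Big\{b+\frac{\gamma_v\rho^\alpha}{S(b)^{\alpha-1}}\Big\}.
\]
By~\eqref{eq:FG}, $\widehat F_v(\rho)>F_v(\rho)$ at every positive load.

\begin{proposition}\label{prop:lb}
For every base instance,
\[
\liminf_{L\to\infty}\frac{\OPT_L}L\ge\LB\defeq\min_{x\in\cX}\sum_v\widehat F_v(\rho_v(x)).
\]
\end{proposition}
\begin{proof}
Take policies that attain the lower limit. In the notation of Lemma~\ref{lem:views}, a chain with load $\rho>0$ contributes at least $b+\gamma_v\cE$ to it. Dividing all speeds by a constant preserves~\eqref{eq:balance}. So Part~1 of Lemma~\ref{lem:energy}, in the server view, gives $\cE\ge\rho^\alpha S(b)^{1-\alpha}$. Now sum over the chains.
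\end{proof}

The program defining $\LB$ is convex in $x$ and the variables $b$ jointly. Indeed, $\rho^\alpha/y^{\alpha-1}$ is convex in $(\rho,y)$ and decreasing in $y$, and $S$ is concave.

\subsection{The Algorithm}

Close a chain into a ring, and let $C\ge1$ \emph{cards} circulate through its $L$ servers in first-come-first-served order. Let $n_l$ be the number of cards at server $l$, with indices modulo $L$, and put $M\defeq L+C$. The \emph{card process} moves a card from server $l$ to server $l+1$ at rate
\begin{equation}\label{eq:rule}
R_l\defeq\prod_{j=1}^{L-1}\frac{\sin\big(\pi(d_{l,j}-1)/M\big)}{\sin\big(\pi d_{l,j}/M\big)},
\qquad\text{where }\ d_{l,j}\defeq\sum_{i=0}^{j-1}(n_{l-i}+1).
\end{equation}
The first factor slows a server down when its own queue is short, and vanishes when the queue is empty. The last factor speeds it up when the next queue is short.

We use $K$, $\nu$, and $\Lambda$ with $n=L$. Under the stationary law of the card process, let
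\[
m_\alpha(b)\defeq\limsup_{L\to\infty,\ C/L\to b}\ \frac1L\sum_l\E\Big(\frac{LR_l}\Lambda\Big)^\alpha .
\]
This is the factor by which the rule uses more energy than a constant speed with the same throughput.

\begin{lemma}\label{lem:ring}
The card process has the following properties.\par
\noindent\emph{Part 1.} $\sum_lR_l=\Lambda$ in every state. The stationary law is that of the gaps of the determinantal set with kernel $K$, read from a uniformly chosen point.\par
\noindent\emph{Part 2.} $m_2(b)=\big(1+b\,S(b)^{-2}\big)/(1+b)$, and $m_\alpha(b)=b^{1-\alpha}m_\alpha(1/b)$.\par
\noindent\emph{Part 3.} As $b\to\infty$, $m_\alpha(b)\le1+(1+o(1))\,\alpha(\alpha-1)\pi^2/(6b^2)$.
\end{lemma}
\begin{proof}
\emph{Part 1} (cf.~\cite{PSS10}). Represent the servers by a set $X\subseteq\Z_M$, with $n_l$ empty sites ahead of server $l$. Let
\[
\psi(X)\defeq M^{-L/2}\prod_{\{x,y\}\subseteq X}2\Big|\sin\frac{\pi(x-y)}M\Big| .
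\]
The move $X\to X'$ has rate $\psi(X')/\psi(X)$. For $x_1\le\dots\le x_L\le x_1+M$, the Vandermonde formula shows that $\psi$ equals $M^{-L/2}\det(e^{2\pi\mathrm{i}px_l/M})_{p,l}$ up to a constant phase, with $p$ as in the definition of $K$. So $\psi(X)^2=\det K_X$ is the determinantal law.

Summing the determinant over the $L$ shifts $x_l\mapsto x_l+1$ multiplies it by $\Lambda$, and the same holds for $x_l\mapsto x_l-1$. Thus the total rate is $\Lambda$. Moreover, under $\psi^2$, the flow into $X'$ is $\sum_{X\to X'}\psi(X)\psi(X')=\Lambda\psi(X')^2$, which is the flow out of $X'$. The same computation applies to the vectors $(n_l)$, whose stationary law is therefore proportional to $\psi^2$.

\emph{Part 2.} We have $\sum_l\E R_l^2=\sum_{X\to X'}\psi(X')^2$. This is the mean number of points with an empty site behind them. Since $K(0,1)=\Lambda/M$, it equals $L-M(\nu^2-\Lambda^2/M^2)$. The formula for $m_2$ follows, as $\nu\to1/(1+b)$ and $\Lambda/L\to S(b)$.

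The identity $\prod_{y\ne x}2|\sin(\pi(x-y)/M)|=M$ gives $\psi(X)^{-2}=\prod_{x\in X,\,y\notin X}2|\sin(\pi(x-y)/M)|$. So $\psi$ is unchanged when $X$ is replaced by its complement. A forward move of a point is a backward move of an empty site. Hence $\sum_l\E R_l^\alpha$ and $\Lambda$ are symmetric in $L$ and $C$, which gives the second identity.

\emph{Part 3.} Condition on $0\in X$, and let $R$ be the rate of the point $0$. Then $R=\prod_{y\in X\setminus\{0\}}(1+u(y))$, where
\[
u(y)\defeq\cos\frac\pi M-1-\sin\frac\pi M\cot\frac{\pi y}M,\qquad u(y)=O(1/|y|),\qquad u(y)+u(-y)=O(y^{-2}).
\]
By Fact~\ref{fact:det}, site $y$ is occupied with probability $q(y)=\nu-K(0,y)^2/\nu\le\min\{\nu,\pi^2\nu^3y^2\}$. The function $q$ is even, and $\sum_yq(y)/y^2=O(\nu^2)$. We apply the inequality of Fact~\ref{fact:det} twice, each time pairing $y$ with $-y$.

First, $w=(1+u)^{10\alpha}$ gives $\E R^{10\alpha}=O(1)$. Second, let $t\defeq\nu^{-1/4}$, and let $R'$ be the part of the product with $|y|>t$. Taking $w=(1+u)^{\pm t}$ on these sites and $w=1$ elsewhere gives $\E(R')^{\pm t}\le\exp O(t^2\nu^2)=O(1)$. Also $\Pr[R\ne R']\le\sum_{|y|\le t}q(y)=O(\nu^{9/4})$.

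Put $\bar R\defeq LR/\Lambda$, which has mean $1$, and note that $\Lambda/L=1-O(\nu^2)$. For fixed $\varepsilon>0$, Markov's inequality now gives $\Pr[|\bar R-1|>\varepsilon]=O(\nu^{9/4})$ as $\nu\to0$. By H\"older's inequality, this event contributes $O(\nu^{81/40})=o(\nu^2)$ to $\E\phi(\bar R)$. Outside it, $\phi(\bar R)\le(1+O(\varepsilon))(\bar R-1)^2/2$. Since $m_2(b)-1\sim\pi^2/(3b^2)$ and $\E\bar R^\alpha=1+\alpha(\alpha-1)\E\phi(\bar R)$, the claim follows.
\end{proof}

Algorithm~\ref{alg} uses the cards to carry the jobs. A \emph{stage} $(p,j)$ is the $j$-th visit of a route $p$ of the base instance. Routes of different flows count as distinct, and routes and chains with zero load are ignored.

\begin{algorithm}[h]
\caption{Circulating cards, with parameters $x\in\cX$, $b_v>0$, and $\delta>0$.}\label{alg}
\begin{algorithmic}[1]
\State Route the arriving jobs independently, in the proportions given by $x$. Give each stage $(p,j)$ a buffer and the rate $a_{p,j}\defeq(1+j\delta)x_p$. Let $a_v$ be the total rate of the stages at $v$.
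\State On chain $v$, run the card process with $C=\lceil b_vL\rceil$ cards, started from its stationary law, with rates $a_vLR_l/\Lambda$. If the first card at a server carries a job, process that job at this speed. Otherwise keep the server off and simulate the move.
\State When a card leaves server $L$, its job (if any) departs or joins the buffer of its next stage. The card is then marked with a stage $(p,j)$ at $v$, independently with probability $a_{p,j}/a_v$. It takes a job from that buffer, if there is one, and returns to server $1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} is online, and
\[
\limsup_{L\to\infty}\frac{J(\ALG)}L\le\sum_v\big(b_v+\gamma_va_v^\alpha\,m_\alpha(b_v)\big).
\]
\end{lemma}
\begin{proof}
Since the work is exponential, the cards move according to the card process, independently of the arrivals and the marks. The right side accounts for the energy and for the jobs on cards. It remains to show that each buffer holds $o(L)$ jobs in expectation, uniformly in time.

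Call a counting process $U$, which depends on $L$, \emph{steady at rate $a$} if for every $\varepsilon>0$,
\[
\sup_t\ \E\sup_{s\le t}\big(|U(s,t]-a(t-s)|-\varepsilon(t-s)\big)=o(L).
\]
We claim that the process $D$ of cards leaving server $L$ of chain $v$ is steady at rate $a_v$. Let $L\bar D$ count all moves on the chain; by Lemma~\ref{lem:ring}, it is a Poisson process of rate $La_v$. With $Z\defeq\frac1L\sum_lln_l\in[0,C]$, we have
\[
D(s,t]=\bar D(s,t]-Z(t)+Z(s).
\]
By the variance bound in Fact~\ref{fact:det}, the empirical measure of the determinantal set converges in probability to the uniform measure on the ring. So $n_1+\dots+n_l=lC/L+o(L)$ uniformly in $l$, in probability, and $\E|Z(t)-C/2|=o(L)$.

Since $D$ is monotone, restricting $s$ to the grid $(t-i\eta L)_+$, $i\ge0$, changes the inner supremum by at most $(a_v+\varepsilon)\eta L$. Give half of the drift $\varepsilon$ to each of $\bar D$ and $Z$. Then $\bar D$ contributes $O(1)$ by Fact~\ref{fact:kingman}. For $Z$, only grid points with $t-s\le2C/\varepsilon$ matter. Their number is bounded independently of $L$, so they contribute $o(L)$. Letting $\eta\to0$ proves the claim.

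By Fact~\ref{fact:kingman}, Poisson processes are steady, and so are independent thinnings of steady processes. Give the initial cards independent marks as well. As cards do not overtake, both the entering and the leaving cards marked $(p,j)$ form steady processes of rate $a_{p,j}$. Thus the input to the buffer of stage $(p,j)$ is contained in a steady process $U$ of rate $(1+(j-1)\delta)x_p$. The buffer is served by a steady process $U'$ of the larger rate $a_{p,j}$. Its content at time $t$ is at most $1+\sup_{s\le t}(U(s,t]-U'(s,t])$, which has mean $o(L)$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Fix a base instance with $1<\alpha\le2$, and let $x$ and $(b_v)$ attain $\LB$. For every $\varepsilon>0$, there are $\delta>0$ and $L_0$ such that, for all $L\ge L_0$,
\[
J(\ALG)\le\Big(\Big(\frac\pi4+\frac1\pi\Big)^{\alpha-1}+\varepsilon\Big)\OPT_L .
\]
\end{theorem}
\begin{proof}
The normalized rates $LR_l/\Lambda$ have mean $1$, so H\"older's inequality gives $m_\alpha\le m_2^{\alpha-1}$. Also $a_v\to\rho_v(x)$ as $\delta\to0$. By Proposition~\ref{prop:lb} and Lemma~\ref{lem:alg}, it suffices to show that $S(b)m_2(b)\le\pi/4+1/\pi$. With $y\defeq|\pi/(1+b)-\pi/2|\in[0,\pi/2)$, Lemma~\ref{lem:ring} gives
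\[
\pi S(b)m_2(b)=\cos y+\frac{\pi^2/4-y^2}{\cos y}.
\]
So we need $u(y)\defeq y^2-(1-\cos y)(\pi^2/4-\cos y)\ge0$. We have $u(0)=u(\pi/2)=0$ and
\[
\frac{u'(y)}{\sin y}=2\Big(\frac y{\sin y}+\cos y\Big)-1-\frac{\pi^2}4 .
\]
The expression in parentheses has derivative $\cos y\,(\sin y\cos y-y)/\sin^2y<0$. Hence $u$ first increases and then decreases, and $u\ge0$.
\end{proof}

For example, on the tandem with $\alpha=2$ and $\lambda=2$, the choice $b=2$ and a small $\delta$ give a cost per server close to $2+4m_2(2)=10/3+32\pi^2/81<7.233$. The algorithm of~\cite{Kha26} pays $G(2)=8$, so its ratio exceeds $1.106$.

\subsection{Optimal Policies at Low and High Loads}

We now restrict to the tandem, with any $\alpha>1$. Let
\[
b_0\defeq\frac\lambda{s^*},\qquad\Delta_0\defeq\frac{\alpha\pi^2}6\,b_0^3,\qquad
b_\infty\defeq\Big(\frac{\alpha(\alpha-1)\pi^2\lambda^\alpha}3\Big)^{1/3},\qquad\Delta_\infty\defeq\frac32\,b_\infty .
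\]

\begin{theorem}\label{thm:gap}
Both $\liminf_L\OPT_L/L$ and $\limsup_L\OPT_L/L$ equal $F(\lambda)+(1+o(1))\Delta_0$ as $\lambda\to0$, and $F(\lambda)+(1+o(1))\Delta_\infty$ as $\lambda\to\infty$. Algorithm~\ref{alg} attains these costs with $b=b_0$ and $b=b_\infty$, respectively, and a sufficiently small $\delta=\delta(\lambda)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:alg}, the algorithm has cost per server at most $b+\lambda^\alpha m_\alpha(b)$, up to an error that vanishes with $\delta$. By Parts~2 and~3 of Lemma~\ref{lem:ring},
\begin{align*}
b_\infty+\lambda^\alpha m_\alpha(b_\infty)&\le\lambda^\alpha+(1+o(1))\Delta_\infty&&(\lambda\to\infty),\\
b_0+\lambda^\alpha m_\alpha(b_0)=b_0+b_0(s^*)^\alpha m_\alpha(1/b_0)&\le F(\lambda)+(1+o(1))\Delta_0&&(\lambda\to0).
\end{align*}

For the lower bounds, take policies whose cost per server converges, along a subsequence of lengths, to a value $\bar J$ that satisfies these upper bounds. In the notation of Lemma~\ref{lem:views}, $\bar J\ge b+\cE$.

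Let $\lambda\to\infty$, and use the server view. Since $\bar J\le(1+o(1))\lambda^\alpha$, Part~1 of Lemma~\ref{lem:energy} forces $b\to\infty$. Part~2, with $d=b$, then gives
\begin{equation}\label{eq:high}
\bar J-\lambda^\alpha\ge b+\alpha(\alpha-1)\lambda^\alpha\,\E\phi(s/\lambda)\ge b+(1-o(1))\frac{b_\infty^3}{2b^2}\ge(1-o(1))\Delta_\infty .
\end{equation}
The difference $F(\lambda)-\lambda^\alpha=1$ is negligible.

Let $\lambda\to0$, and use the job view, in which the mean speed is $\sigma\defeq\lambda/b$. Then
\begin{equation}\label{eq:low}
\bar J\ge b+b\,\E s^\alpha=\lambda h(\sigma)+\alpha(\alpha-1)\,b\,\sigma^\alpha\,\E\phi(s/\sigma).
\end{equation}
Since $\bar J\le(1+o(1))\lambda h(s^*)$, we must have $\sigma\to s^*$, so $b\sim b_0\to0$. The first term on the right is at least $F(\lambda)$. By Part~2 of Lemma~\ref{lem:energy} with $d=1/b$, the second is at least $(1-o(1))\Delta_0$.
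\end{proof}

In the next theorem, the laws of queue lengths and of distances are the gap laws in the server view and in the job view. That is, we average over time and over all servers or all jobs, and take any subsequential limit as $T\to\infty$ and then $L\to\infty$.

\begin{theorem}\label{thm:gue}
For every $\lambda$ and $L$, let $\Pi_{\lambda,L}$ be a policy for the tandem, and put $\bar J(\lambda)\defeq\limsup_LJ(\Pi_{\lambda,L})/L$. Fix $j\ge1$.\par
\noindent\emph{Part 1.} If $\bar J(\lambda)\le F(\lambda)+(1+o(1))\Delta_\infty$ as $\lambda\to\infty$, then the lengths of $j$ consecutive queues, divided by $b_\infty$, converge in distribution to $j$ consecutive GUE spacings.\par
\noindent\emph{Part 2.} If $\bar J(\lambda)\le F(\lambda)+(1+o(1))\Delta_0$ as $\lambda\to0$, then the distances between $j+1$ consecutive jobs, multiplied by $b_0$, converge to the same law.
\end{theorem}
\begin{proof}
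In Part~1, all inequalities in~\eqref{eq:high} are tight up to $o(b_\infty)$. The function $y+1/(2y^2)$ has its unique minimum at $y=1$. Hence $b\sim b_\infty$ and $\E\phi(s/\lambda)\sim\pi^2/(6b^2)$. In Part~2, \eqref{eq:low} gives $b\sim b_0$ and $\E\phi(s/\sigma)\le(1+o(1))\pi^2b^2/6$. In both cases, Part~3 of Lemma~\ref{lem:energy} applies.
\end{proof}

\subsection{Speeds Based on One Queue Are Not Optimal}

An \emph{own-queue rule} for the tandem runs server $l$ at a speed $s_l(n)$ when it holds $n$ jobs, where $s_l(0)=0$ and $s_l(n)>0$ for $n\ge1$. Let $-z\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{proposition}\label{prop:local}
Let $\alpha=2$. Uniformly over $L$ and over own-queue rules, the cost per server is at least
\[
2\lambda+\big(2\sqrt2-2-o(1)\big)\lambda^2\quad\text{as }\lambda\to0,\qquad
\lambda^2+\big(4^{1/3}z-o(1)\big)\lambda^{2/3}\quad\text{as }\lambda\to\infty .
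\]
\end{proposition}
\begin{proof}
If the cost is finite, the queue lengths form a positive recurrent Markov chain. By Jackson's theorem~\cite{Jac63}, the stationary length $N$ of each queue satisfies $\Pr[N=n]\,s(n)=\lambda\Pr[N=n-1]$. Let $(t_n)$ be any sequence with $t_0=0$ and $t_n=O(\sqrt n)$. From $s^2\ge2st-t^2$, we get
\[
\E\big[N+s(N)^2\big]\ge\E\big[N+2\lambda t_{N+1}-t_N^2\big]\ge\inf_{n\ge0}\big(n+2\lambda t_{n+1}-t_n^2\big).
\]

For $\lambda\to0$, fix $c>0$ and $t$ with $1+c/2<t<\sqrt2$. Take $t_1=1+c\lambda/2$, and $t_n=t$ for $n\ge2$. The term $n=0$ equals $2\lambda+c\lambda^2$. The term $n=1$ is $(2t-c)\lambda-O(\lambda^2)$, and the remaining terms are at least $2-t^2$. So the term $n=0$ is the smallest when $\lambda$ is small, and we let $c\uparrow2\sqrt2-2$.

For $\lambda\to\infty$, fix $\varepsilon>0$ and let $y(u)\defeq-\mathrm{Ai}'(u-z)/\mathrm{Ai}(u-z)$. Then $y'=y^2-u+z$. By the asymptotic expansion of $\mathrm{Ai}$, we have $y(u)\sim\sqrt u$, and $y''$ is bounded on $[\varepsilon,\infty)$. Put $\ell\defeq(4\lambda^2)^{1/3}$ and $t_n=\lambda+(2\lambda/\ell)\,y(\varepsilon+n/\ell)$ for $n\ge1$. The term $n=0$ is $(2-o(1))\lambda^2$. By Taylor's theorem, every other term equals
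\[
n+\lambda^2+\ell\,(y'-y^2)(\varepsilon+n/\ell)+O_\varepsilon(1)=\lambda^2+(z-\varepsilon)\ell+O_\varepsilon(1).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Conclusion and Open Problems}

On a long tandem of identical servers, the two regimes of Khanna's lower bound lead to the same problem of moving particles that cannot pass each other. Solving it gives the first correction to the bound in both regimes, and shows that near-optimal policies have GUE spacings. Three questions remain open.
\begin{enumerate}
\item \emph{Intermediate loads.} For $\alpha=2$, we determine the optimal cost per server only within a factor $1.104$. What is its exact value?
\item \emph{Short routes.} Our limits take $L\to\infty$ first. How large must $L$ be, in terms of $\lambda$, and how many neighboring queues must a server observe?
\item \emph{Other work distributions.} Do GUE spacings persist when the works are independent with finite variance, but not exponential?
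\end{enumerate}

\begin{thebibliography}{AGHS26}
\small
\bibitem[AGHS26]{AGHS26} B.~Ata, J.~Guang, J.~M. Harrison, and N.~Si. Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289, 2026.
\bibitem[AGZ10]{AGZ10} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[Bar01]{Bar01} Y.~Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields}, 119, 2001.
\bibitem[BBDS06]{BBDS06} J.~Baik, A.~Borodin, P.~Deift, and T.~Suidan. A model for the bus system in Cuernavaca (Mexico). \emph{J. Phys. A}, 39, 2006.
\bibitem[BG02]{BG02} R.~A. Berry and R.~G. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem[CCP20]{CCP20} R.~Carmona, M.~Cerenzia, and A.~Z. Palmer. The Dyson and Coulomb games. \emph{Ann. Henri Poincar\'e}, 21, 2020.
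\bibitem[DV75]{DV75} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.}, 28, 1975.
\bibitem[GH01]{GH01} J.~M. George and J.~M. Harrison. Dynamic control of a queue with adjustable service rate. \emph{Oper. Res.}, 49, 2001.
\bibitem[Gir60]{Gir60} M.~Girardeau. Relationship between systems of impenetrable bosons and fermions in one dimension. \emph{J. Math. Phys.}, 1, 1960.
\bibitem[GS94]{GS94} G.~M. Graf and J.~P. Solovej. A correlation estimate with applications to quantum systems with Coulomb interactions. \emph{Rev. Math. Phys.}, 6, 1994.
\bibitem[Jac63]{Jac63} J.~R. Jackson. Jobshop-like queueing systems. \emph{Management Sci.}, 10, 1963.
\bibitem[Kha26]{Kha26} Y.~Khanna. Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848, 2026.
\bibitem[Kin62]{Kin62} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49, 1962.
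\bibitem[KOR02]{KOR02} W.~K\"onig, N.~O'Connell, and S.~Roch. Non-colliding random walks, tandem queues, and discrete orthogonal polynomial ensembles. \emph{Electron. J. Probab.}, 7, 2002.
\bibitem[K\v{S}00]{KS00} M.~Krb\'alek and P.~\v{S}eba. The statistical properties of the city transport in Cuernavaca (Mexico) and random matrix ensembles. \emph{J. Phys. A}, 33, 2000.
\bibitem[LSM61]{LSM61} E.~Lieb, T.~Schultz, and D.~Mattis. Two soluble models of an antiferromagnetic chain. \emph{Ann. Physics}, 16, 1961.
\bibitem[Lyo03]{Lyo03} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 98, 2003.
\bibitem[PSS10]{PSS10} V.~Popkov, G.~M. Sch\"utz, and D.~Simon. ASEP on a ring conditioned on enhanced flux. \emph{J. Stat. Mech.}, P10007, 2010.
\bibitem[RVW82]{RVW82} Z.~Rosberg, P.~Varaiya, and J.~Walrand. Optimal control of service in tandem queues. \emph{IEEE Trans. Automat. Control}, 27, 1982.
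\bibitem[SWH90]{SWH90} M.~L. Spearman, D.~L. Woodruff, and W.~J. Hopp. CONWIP: a pull alternative to kanban. \emph{Int. J. Prod. Res.}, 28, 1990.
\bibitem[Tod09]{Tod09} E.~Todorov. Efficient computation of optimal actions. \emph{Proc. Natl. Acad. Sci. USA}, 106, 2009.
\bibitem[VN19]{VN19} R.~Vaze and J.~Nair. Speed scaling with tandem servers. arXiv:1907.04498, 2019.
\bibitem[VN20]{VN20} R.~Vaze and J.~Nair. Network speed scaling. \emph{Performance Evaluation}, 2020.
\bibitem[WS87]{WS87} R.~R. Weber and S.~Stidham. Optimal control of service rates in networks of queues. \emph{Adv. Appl. Probab.}, 19, 1987.
\end{thebibliography}

\end{document}
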